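# GLOBAL MINIMIZERS AND MULTIPLIERS OF A QUADRATIC WITH TWO QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic under two quadratic constraints when there is a duality gap. Assume that the problem is strictly feasible and that some Lagrangian has a positive definite Hessian, as in the strictly feasible Celis–Dennis–Tapia (CDT) problem. We show that the multipliers of all global minimizers lie on the boundary of a planar spectrahedron, and that the minimizers sharing a multiplier form a point or an ellipsoid. We then determine exactly which sets of positive multipliers occur, both in this class and for the CDT problem. The main tool is an indefinite counterpart of the Helton–Vinnikov theorem that allows singular curves.

**Key words.** trust region subproblem, global minimizer, Lagrange multiplier, duality gap, hyperbolic polynomial

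**AMS subject classifications.** 90C20, 90C26, 90C46, 14P05

## 1. Introduction.

Trust region methods for constrained optimization lead to problems of the form

$$\min\{q(x): c_1(x)\le 0,\ c_2(x)\le 0,\ x\in\mathbb R^n\}, \tag{1.1}$$

where $q,c_1,c_2$ are quadratics with Hessians $Q,C_1,C_2$. We call (1.1) a *CDT problem* if $C_1$ and $C_2$ are positive definite [7].

With one strictly feasible constraint, the solutions are well understood (see Moré [20]). One multiplier serves for all global minimizers, and its Lagrangian is convex. The same holds for a strictly feasible problem (1.1) without a duality gap. When there is a gap, the Hessian of the Lagrangian has a negative eigenvalue at every solution. Yuan [25] showed for the CDT problem, and Peng and Yuan [22] for general constraints under conditions on their gradients, that it has only one.

Several questions about this case have since been answered. Chen and Yuan [8], [9] extended the eigenvalue bound to three forms and studied the location of multipliers of local solutions. Tests for a gap were given by Ai and Zhang [3] and by Cheng and Martins [10]. Bomze and Overton [6] obtained optimality conditions from copositivity, and Bienstock [4] proved polynomial solvability of the CDT problem. These results do not describe the set of all global minimizers, or say which sets of multipliers are possible. Those are the questions studied here.

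Most of our statements about (1.1) assume that

$$c_1(\hat x)<0,\quad c_2(\hat x)<0\quad\text{for some }\hat x, \tag{1.2}$$

$$Q+\lambda_1C_1+\lambda_2C_2\succ0\quad\text{for some }\lambda_1,\lambda_2\ge0. \tag{1.3}$$

A minimizer then exists. Every CDT problem satisfies (1.3).

Assume (1.2), (1.3), and a duality gap. We prove that the multipliers lie on the boundary of a convex set defined by a linear matrix inequality. The positive multipliers are exactly the points of this boundary at which the determinant of the homogenized Lagrangian has zero gradient. The minimizers belonging to one multiplier form a point or an ellipsoid (Theorems 4.1 and 4.2).

Our main result, Theorem 5.2, shows that this description of the multipliers is exact. A nonempty set $\Lambda\subset(0,\infty)^2$ is the multiplier set of a strictly feasible CDT problem with a gap if and only if

- $\Lambda$ is compact and semialgebraic;
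- every line meets $\Lambda$ in a segment or in at most two points;
- $\Lambda$ lies on the boundary of a set $\{\lambda: D_0+\lambda_1D_1+\lambda_2D_2\succeq0\}$ with $D_1,D_2\succ0$.

A similar characterization holds under (1.2)–(1.3). In particular, the multipliers of a CDT problem can fill an arc of a curve of arbitrarily large genus, but they cannot fill an arc of $(\lambda_1-2)^4+(\lambda_2-2)^4=1$.

The closest earlier work is in real algebraic geometry. Agrachev [1] and Blekherman and Dunbar [5] related the absence of solutions of three quadratic equations or inequalities to hyperbolicity of the determinant curve, assuming that this curve is smooth; see also [2]. Theorem 3.4 extends that relation to singular curves. The extension is needed because, in the presence of a gap, a minimizer at which both constraints are active makes the curve singular. Indefinite determinantal representations of smooth curves were studied by Vinnikov [24] and by Degtyarev, Itenberg, and Kharlamov [11]. Theorem 5.1 provides the representations that we need for singular and nonreduced curves.

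We use the following notation. For a symmetric matrix $M$, put $M[z]=z^TMz$, and let $\operatorname{ind}M$ be the number of negative eigenvalues. A subspace is *nonpositive* for $M$ if $M[z]\le0$ on it. For symmetric matrices $A_0,A_1,A_2$ of order $N$, put

$$A(t)=t_0A_0+t_1A_1+t_2A_2,\qquad \Phi(z)=(A_0[z],A_1[z],A_2[z]).$$

Let $\mathbf 1=(1,1,1)$, $\Pi=\{t:\mathbf 1^Tt=1\}$, and $\Delta=\Pi\cap\mathbb R^3_+$. Interiors and boundaries of subsets of $\Delta$ are taken in $\Pi$.

Problem (1.1) and a number $\gamma$ define a triple of order $n+1$ by

$$\Phi(1,x)=(q(x)-\gamma,\ c_1(x),\ c_2(x)). \tag{1.4}$$

The first coordinate of $z$ is denoted by $z_0$. Unless stated otherwise, $\gamma$ is the optimal value. A *multiplier* of a global minimizer $x$ is a point $t\in\Delta$ such that $(1,x)\in\ker A(t)$. This is the Fritz John condition. If $t_0>0$, we identify $t$ with the Kuhn–Tucker multiplier $\lambda=(t_1/t_0,t_2/t_0)$. There is a *duality gap* if

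$$\gamma>\sup_{\lambda\ge0}\ \inf_x\ (q+\lambda_1c_1+\lambda_2c_2)(x).$$

Section 2 collects known results. In section 3 we construct the convex set and obtain a condition for global optimality. Section 4 describes the minimizers, and section 5 determines the possible sets of multipliers. Section 6 contains some remarks.

## 2. Some known results.

**THEOREM 2.1** (see Dines [12] and Polyak [23]). *The joint range of two quadratic forms on $\mathbb R^N$ is a convex cone. The same holds for three forms if $N\ge3$ and some linear combination of them is definite.*

**THEOREM 2.2** (see Yuan [25]). *If $\max(B[z],C[z])\ge0$ for all $z$, then a convex combination of $B$ and $C$ is positive semidefinite.*

A real form $F$ on $\mathbb R^3$ is *hyperbolic* with respect to $p$ if $F(p)>0$ and $\sigma\mapsto F(t+\sigma p)$ has only real roots for every $t$. It is *strictly hyperbolic* if the roots are simple for $t\notin\mathbb Rp$. The *cone of $F$* is the closure of the component of $\{F\ne0\}$ that contains $p$. Products and, up to sign, factors of hyperbolic forms are hyperbolic. We call $F$ *smooth* if $\nabla F$ has no zero in $\mathbb C^3\setminus\{0\}$. A cone is *pointed* if it contains no line.

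**THEOREM 2.3** (see Gårding [13]). *The cone of a hyperbolic form $F$ is convex. A point $t$ is in its interior if the largest root of $F(t+\sigma p)$ is negative, on its boundary if that root is zero, and outside it otherwise.*

**THEOREM 2.4** (see Helton and Vinnikov [14], and [18]). *If $F$ is hyperbolic with respect to $p$, then $F=\det D(t)$ for a triple of real symmetric matrices with $D(p)\succ0$. The cone of $F$ is $\{t:D(t)\succeq0\}$.*

**THEOREM 2.5** (see Nuij [21]). *In the affine space of forms of degree $N$ with $F(p)=1$, the strictly hyperbolic forms are an open connected set. Every hyperbolic form in this space is a limit of them.*

**THEOREM 2.6** (see Józefiak [16]). *If $\det A(t)$ is smooth, then the $N(N+1)/2$ cofactors of $A(t)$ are linearly independent. Hence they span the ternary forms of degree $N-1$.*

We also need a standard fact about matrices of maximal rank.

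**LEMMA 2.7.** *Suppose that $A(t)$ has the largest rank among the matrices $A(u)$, $u\in\mathbb R^3$. Let $V=\ker A(t)$, and let $G$ be the inverse of $A(t)$ on $V^\perp$. Then, for all $z\in V$ and $u\in\mathbb R^3$,*

$$A(u)z\in V^\perp,\qquad G[A(u)z]=0.$$

*In particular, $\Phi(z)=0$.*

*Proof.* For small $\sigma$, the Schur complement of the $V^\perp$ block of $A(t+\sigma u)$ is zero. Its coefficients of $\sigma$ and $\sigma^2$ give the two statements. □

## 3. Optimality and triples of matrices.

We call a triple *exceptional* if

$$\max_i A_i[z]\ge0\quad\text{for all }z, \tag{3.1}$$

$$A(t)\not\succeq0\quad\text{for all }t\in\Delta, \tag{3.2}$$

$$\ker A_0\cap\ker A_1\cap\ker A_2=\{0\}. \tag{3.3}$$

The triple (1.4) satisfies (3.1), because vectors with $z_0\ne0$ are dense. It satisfies (3.2) exactly when (1.2) holds and there is a gap. Indeed, under (1.2) a positive semidefinite $A(t)$, $t\in\Delta$, has $t_0>0$ and closes the gap. Conversely, (3.2) implies (1.2) by Theorem 2.2. It also persists when $\gamma$ is lowered slightly, so there is a gap. Condition (3.3) can always be arranged by passing to a quotient, which changes no index.

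Put

$$Z=\{z\ne0:\Phi(z)\le0\},\qquad Z_t=Z\cap\ker A(t),\qquad T=\{t\in\Delta:Z_t\ne\emptyset\}.$$

For (1.4), the global minimizers are the points $x$ with $(1,x)\in Z$.

A *core* of a triple is a compact convex set $K\subset\Delta$ with nonempty interior such that $A(t)$ is nonsingular of index two in $\operatorname{int}K$ and has index at most one on $\partial K$. We shall prove that the exceptional triples are exactly those that have a core.

**LEMMA 3.1.** *Let $K\subset\Delta$ be compact and convex. If $\operatorname{ind}A(t)\le1$ on $\partial K$ and $\operatorname{ind}A(p)\ge2$ for some $p\in\operatorname{int}K$, then (3.1) and (3.2) hold.*

*Proof.* Let $P$ be a plane on which $A(p)$ is negative definite. Let $C$ be the open convex cone of those $t$ for which $A(t)|_P$ is negative definite. The convex set $C\cap\Pi$ contains $p$ and misses $\partial K$, so it lies in $K$. Since this section is bounded, it generates $C$. Thus $\overline C\subset\mathbb R^3_+$.

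It follows that the linear map $t\mapsto A(t)|_P$ is injective. It is therefore an isomorphism onto the quadratic forms on $P$, and $\overline C$ corresponds to the negative semidefinite forms.

If $A(t)\succeq0$ with $t\in\Delta$, then $-t\in\overline C$, which is impossible. If $\Phi(z)<0$, we may choose $P$ to contain $z$. Some nonzero negative semidefinite form on $P$ vanishes at $z$. Hence $t^T\Phi(z)=0$ for some nonzero $t\ge0$, a contradiction. □

The next lemma is a homogeneous version of Theorems 4.2–4.5 of Peng and Yuan [22].

**LEMMA 3.2.** *Let the triple be exceptional and let $z\in Z$. There is exactly one $t\in\Delta$ with $A(t)z=0$, and $\operatorname{ind}A(t)=1$. Moreover, $A(u)z\perp\ker A(t)$ for some $u\notin\mathbb Rt$.*

*Proof.* Let $I=\{i:A_i[z]=0\}$, which is nonempty by (3.1). Let $\Phi_I$ consist of the corresponding components of $\Phi$, and put $Jy=(2z^TA_iy)_{i\in I}$. The inequality $\Phi_I<0$ has no solution near $z$. Hence the range of $J$ contains no strictly negative vector. By separation, some $t\in\Delta$ supported in $I$ satisfies $A(t)z=0$.

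We claim that $J$ has rank $|I|-1$. This is clear if $|I|=1$. If $|I|=2$ and $J=0$, then $\Phi_I(z+y)=\Phi_I(y)$, and Theorem 2.2 contradicts (3.2).

If $|I|=3$, then $J\ne0$ by (3.3). Suppose that $Jy=\ell(y)v$, with $\ell\ne0$ and $v\ne0$. We have

$$\Phi(y+\sigma z)=\Phi(y)+\sigma Jy. \tag{3.4}$$

Modulo $\mathbb Rv$, the vector $\Phi(y)$ thus avoids the image of the open negative orthant. This holds first when $\ell(y)\ne0$, and then for all $y$ by continuity. Theorem 2.1 and separation in $\mathbb R^3/\mathbb Rv$ contradict (3.2). The claim follows.

The range of $J$ is therefore $t^\perp\subset\mathbb R^I$. Any $t'\in\Delta$ with $A(t')z=0$ is supported in $I$ and annihilates this range, so $t'=t$.

Next, $A(t)$ is positive semidefinite on $\ker J$. Otherwise take $y\in\ker J$ with $A(t)[y]<0$, and solve $Jw+\Phi_I(y)=A(t)[y]\mathbf 1_I$ for $w$. Then $\Phi_I(z+\varepsilon y+\varepsilon^2w)<0$ for small $\varepsilon>0$, which is impossible.

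By (3.2), it follows that $\ker J+\ker A(t)\ne\mathbb R^N$. A nonzero vector orthogonal to this sum has the form $A(u)z$. This proves the last assertion.

It remains to show that $\operatorname{ind}A(t)\le1$. This is clear if $|I|\le2$. Let $|I|=3$, and suppose that $A(t)$ is negative definite on a plane $P$. Then $J$ is injective on $P$. The vectors $Jy$ and $\Phi(y)-A(t)[y]\mathbf 1$ lie in the plane $t^\perp$. Their determinant is an odd function of $y\in P$, so it vanishes at some $y\ne0$. For a suitable $\sigma$, (3.4) gives $\Phi(y+\sigma z)=A(t)[y]\mathbf 1<0$, contrary to (3.1). □

We shall often use the following observation. If $t,t'\in\Pi$ are distinct, then $\ker A(t)$ and $\ker A(t')$ are orthogonal with respect to every matrix on the line through $t$ and $t'$.

**LEMMA 3.3.** *Let $A(p)$ be nonsingular of index two. Suppose that the line $p+\mathbb Ru\subset\Pi$ has points of index at most one on both sides of $p$, and let $t^+,t^-$ be the nearest ones. Then:*

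(a) *the largest subspace of $\ker A(t^\pm)$ that is nonpositive for $A(p)$ has dimension one;*

(b) *all eigenvalues of $A(p)^{-1}A(u)$ are real, and $A(p)$ is positive definite on $\ker A(t)$ for every $t\ne t^\pm$ on the line;*

(c) *$A(t)$ is nonsingular strictly between $t^-$ and $t^+$.*

*Proof.* Let $L$ be spanned by the eigenvectors of $A(t^+)$ with nonnegative eigenvalues. It has codimension at most one. Let $t_k\to t^+$ from the side of $p$. There are unit vectors $z_k\in L$ with $A(t_k)[z_k]<0$, and hence $A(p)[z_k]<0$. A limit point $z^+$ satisfies $A(t^+)z^+=0$ and $A(p)[z^+]\le0$. Define $z^-$ in the same way.

The vectors $z^\pm$ are eigenvectors of $M=A(p)^{-1}A(u)$ for distinct real eigenvalues. The matrix $M$ is self-adjoint for the Hermitian form $w^*A(p)w$, which has no nonpositive subspace of dimension three. A nonpositive plane in $\ker A(t^\pm)$, together with $z^\mp$, would span such a subspace. This proves (a).

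For the same reason, a complex eigenvector $w$ belonging to any other eigenvalue satisfies $w^*A(p)w>0$. That eigenvalue is then real. This proves (b).

Finally, suppose that $A(t)w=0$, $w\ne0$, with $t$ strictly between $p$ and $t^+$. By (b), $A(t^+)[w]<0$. The vector $A(t^+)z^-$ is a positive multiple of $A(p)z^-$. So it is nonzero, $A(t^+)[z^-]\le0$, and $w^TA(t^+)z^-=0$. But for a form of index one, a nonpositive vector orthogonal to a negative vector belongs to the kernel. This contradiction, and the same argument for $t^-$, prove (c). □

The first step of the next proof uses the maximization of the least eigenvalue, as in Hestenes and McShane [15] and in [22, Theorem 3.8]. The second step is a simple case of the topological method of [1], [2].

**THEOREM 3.4.** *A triple is exceptional if and only if it has a core. If $K$ is a core, then $\det A$ is hyperbolic with respect to each point of $\operatorname{int}K$, and its cone is $\mathbb R_+K$.*

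*Proof.* A triple with a core is exceptional by Lemma 3.1, and the statement about $\det A$ follows from Lemma 3.3. Now let the triple be exceptional.

*Step 1: a point of index two.* Let $p_0$ maximize the least eigenvalue of $A(t)$ on $\Delta$, and let $\mu<0$ be the maximum. By the minimax theorem, there is $Y\succeq0$ of trace one with $\operatorname{tr}(A_iY)\le\mu$ for all $i$. Its range $P$ lies in the $\mu$-eigenspace of $A(p_0)$.

The negative vector $(\operatorname{tr}A_iY)_i$ is a sum of values of $\Phi$ on $P$. By (3.1),

$$\Phi(L)\text{ is not convex for any subspace }L\supset P. \tag{3.5}$$

Theorem 2.1 now shows that $\dim P=2$ and that the three forms $A_i|_P$ are linearly independent. Hence $\Phi(P)$ is the boundary of a solid elliptic cone. The open negative orthant meets the interior of this cone and misses its boundary, so it lies in the interior.

The linear function $y\mapsto p_0^Ty$ is negative on the nonzero vectors of the cone. Thus $p_0\in\operatorname{int}\Delta$. Let $R(z)$ be the image of $\Phi(z)$ in the plane $\mathbb R^3/\mathbb R\mathbf 1$. Since $-\mathbf 1$ is interior to the cone, $R(z)$ winds once around the origin as $z$ runs over the projective line of $P$.

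For $p$ near $p_0$, the matrix $A(p)$ is negative definite on $P$. It has index exactly two, by (3.5) and Theorem 2.1. Choose such a point $p\in\operatorname{int}\Delta$ at which the rank is maximal. A nonzero kernel vector would belong to $Z$ by Lemma 2.7, contrary to Lemma 3.2. Hence $A(p)$ is nonsingular.

*Step 2: every segment $[p,s]$ with $s\in\partial\Delta$ contains a point of index at most one.* Suppose not. For $a,b\in[p,s]$, let $X_{ab}\subset\mathbb{RP}^{N-1}$ be the open set on which both $A(a)$ and $A(b)$ are negative. We use homology with coefficients in $\mathbb Z_2$. Call $[a,b]$ good if the map

$$H_1(X_{ab})\to H_1(\mathbb{RP}^{N-1})=\mathbb Z_2$$

is onto. For $a=b$ this map is an isomorphism, since $X_{bb}$ deformation retracts to a projective subspace of positive dimension. Sufficiently short intervals are good, because their matrices are negative definite on a common plane.

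If $b$ lies between $a$ and $c$, then

$$X_{ab}\cup X_{bc}=X_{bb},\qquad X_{ab}\cap X_{bc}=X_{ac}.$$

By the Mayer–Vietoris sequence, $[a,c]$ is good whenever $[a,b]$ and $[b,c]$ are. Hence $[p,s]$ is good.

By (3.1), $R$ has no zero on $X_{pp}$. By Step 1, the map $R/\|R\|:X_{pp}\to S^1$ is nonzero on $H_1$. Its restriction to $X_{ps}$ is then also nonzero on $H_1$, and so is surjective.

Choose $j$ with $s_j=0$, and let $e_j$ be the $j$th coordinate vector. Some $z\in X_{ps}$ satisfies $\Phi(z)=\alpha\mathbf 1-\beta e_j$ with $\beta>0$. Since $\alpha=A(s)[z]<0$, this contradicts (3.1).

*Step 3: the core.* Lemma 3.3 now applies to every line through $p$. So $\det A$ is hyperbolic with respect to $p$. On each ray from $p$, the first zero of $\det A$ lies in $\Delta$ and has index at most one. By Theorem 2.3, the intersection of the cone of $\det A$ with $\Pi$ is a core. □

This gives a form of the condition of one negative eigenvalue that is also sufficient.

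**COROLLARY 3.5.** *Let $x^*$ be feasible for (1.1), and take $\gamma=q(x^*)$ in (1.4). If $x^*$ is a global minimizer, then one of the following holds:*

(i) *$A(t)\succeq0$ for some $t\in\Delta$;*

(ii) *there is a compact convex set $K\subset\Delta$ with nonempty interior such that $A(t)$ has index two in $\operatorname{int}K$ and index one on $\partial K$.*

*The converse holds if the strictly feasible points are dense in the feasible set.*

*Proof.* For necessity, apply Theorem 3.4 after removing the common kernel. Conversely, either condition implies (3.1), by Lemma 3.1 in case (ii). Thus $q\ge\gamma$ at all strictly feasible points, and hence at all feasible points. □

## 4. Minimizers and their multipliers.

We first treat arbitrary exceptional triples. This covers problems that do not satisfy (1.3), for which $Z$ may contain points with $z_0=0$.

**THEOREM 4.1.** *Let $K$ be a core, let $p\in\operatorname{int}K$, and put $F=\det A$. Then $Z$ is the disjoint union of the sets $Z_t$, $t\in T$, and*

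$$T=\{t\in\partial K:\nabla F(t)=0\}\ \cup\ (K\cap\partial\Delta). \tag{4.1}$$

*For each $t\in T$ there is a subspace $W\subset\ker A(t)$ such that*

$$Z_t=\{z\in W\setminus\{0\}:A(p)[z]=0\}\quad\text{or}\quad Z_t=\{z\in W\setminus\{0\}:A(p)[z]\le0\}. \tag{4.2}$$

*The first formula holds whenever $t\in\operatorname{int}\Delta$. The form $A(p)|_W$ is either nonsingular of index one or positive semidefinite with a one-dimensional kernel.*

*Proof.* The decomposition of $Z$ follows from Lemma 3.2. Since $A(p)[z]\le0$ on $Z$, Lemma 3.3(b) gives $T\subset\partial K$.

Fix $t\in\partial K$. Put $V=\ker A(t)$, and let $B(u)$ be the restriction of the form $A(u)$ to $V$. By Lemma 3.3(a),

$$B(p')\text{ has no nonpositive plane, for every }p'\in\operatorname{int}K. \tag{4.3}$$

If $\dim V\ge2$, then $\nabla F(t)=0$. If $V=\mathbb Rz$, then $\nabla F(t)$ is a nonzero scalar times $\Phi(z)$. For $t\in\operatorname{int}\Delta$, every $z\in Z_t$ has $\Phi(z)=0$. This proves that $T$ is contained in the right side of (4.1).

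For the reverse inclusion, let $t$ belong to the right side. Let $t_k\to t$ along $\partial K$ from one side, with limiting direction $u$. Choose unit vectors $z_k\in\ker A(t_k)$ with $A(p)[z_k]\le0$. For $w\in V$ we have $w^TA(t_k-t)z_k=0$. Hence a limit point $z$ satisfies

$$z\in V,\qquad B(p)[z]\le0,\qquad B(u)z=0. \tag{4.4}$$

Suppose first that $t$ is a corner of $K$. The other side gives $u'$ and $z'$, and $t,u,u'$ is a basis of $\mathbb R^3$. Thus $z$ and $z'$ are orthogonal for every $B(v)$. By (4.3) they are parallel, so $\Phi(z)=0$ and $t\in T$.

Suppose next that $t$ is not a corner. Then $t,u,p$ is a basis. If $B(p)[z]=0$, we again have $\Phi(z)=0$, so assume $B(p)[z]<0$. If $t\in\partial\Delta$, then $u$ is parallel to the edge containing $t$, and (4.4) gives $\Phi(z)\le0$.

In the remaining case $\nabla F(t)=0$ and $\Phi(z)\ne0$, so $\dim V\ge2$. Choose a nonzero $w\in V$ that is $B(p)$-orthogonal to $z$. For each real $\kappa$, the point $t+\varepsilon(p-t+\kappa u)$ lies in $\operatorname{int}K$ for small $\varepsilon>0$. By (4.3),

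$$B(p)[w]+\kappa B(u)[w]>0\quad\text{for all }\kappa.$$

Hence $B(u)[w]=0$ and $B(p)[w]>0$. For a suitable $\sigma$ we obtain $\Phi(z+\sigma w)=0$. This proves (4.1).

Now let $t\in T$. If $B(p)$ is singular, then by (4.3) it is positive semidefinite with a one-dimensional kernel. We take this kernel as $W$.

Otherwise complete $t,p$ to a basis $t,p,v$. By the last assertion of Lemma 3.2, each $z\in Z_t$ is an eigenvector of $B(p)^{-1}B(v)$. Two such vectors with different eigenvalues would span a nonpositive plane. Hence $Z_t$ lies in a single eigenspace $W$.

On $W$ we have $A(s)[z]=a(s)A(p)[z]$, where $a$ is linear, $a(t)=0$, and $a(p)=1$. If $a$ is negative at some vertex of $\Delta$, the first formula in (4.2) holds. This must happen when $t\in\operatorname{int}\Delta$. Otherwise the second formula holds. The last assertion follows from (4.3) and $Z_t\ne\emptyset$. □

**THEOREM 4.2.** *Assume that (1.1) satisfies (1.2)–(1.3) and has a duality gap. Then the triple (1.4) has a core $K$, and $K$ is defined by a linear matrix inequality of order $n+1$. Every global minimizer has exactly one multiplier, and the set of all these multipliers is (4.1).*

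*The minimizers with a given multiplier $t$ form a point, the surface of an ellipsoid in an affine subspace, or a solid ellipsoid in an affine subspace. A pair of points counts as the surface of a one-dimensional ellipsoid. A solid ellipsoid of positive dimension can occur only if $t\in\partial\Delta$.*

*Proof.* By (1.3), some $A(e)$, $e\in\Delta$, is positive definite on $\{z_0=0\}$. So $Z$ does not meet this hyperplane. A nonzero common kernel vector would therefore make $A(e)$ positive semidefinite, contrary to (3.2). Hence the triple is exceptional, and Theorems 3.4, 2.4, and 4.1 apply. Since $Z_t$ misses $\{z_0=0\}$, its section by $z_0=1$ has the stated form. □

*Example 1.* Let $w,x\in\mathbb R$ and $y\in\mathbb R^k$, $k\ge1$. Put $r=w^2+x^2+\|y\|^2-1$, and consider the CDT problem

$$\min\{wx-r:\ r+2w\le0,\ r-2w\le0\}.$$

At feasible points $|x|\le1$ and $wx-r\ge|w|$. The minimizers form the sphere $w=r=0$.

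With $s=\lambda_1+\lambda_2-1$ and $d=\lambda_1-\lambda_2$, we find

$$\det A(1,\lambda)=s^{k+1}\left(\tfrac14-s^2-d^2\right).$$

The half-disc $s\ge0$, $s^2+d^2\le\frac14$ is a core, and the multipliers fill its diameter. The minimizers belonging to the point $(0,d)$ are given by $w=0$, $x=-2d$, and $\|y\|^2=1-4d^2$.

## 5. The possible sets of multipliers.

To prove a converse of Theorem 4.2, we must construct a triple with a prescribed determinant. The next proof combines continuation, used for definite representations by Leykin and Plaumann [19], with the norm minimization of Kempf and Ness [17]. The main difficulty is compactness. An indefinite representation is not bounded by its determinant, even when $A(p)$ is fixed.

**THEOREM 5.1.** *Let $F$ be a ternary form of degree $N$ that is hyperbolic with respect to $p$ and has a pointed cone. There are real symmetric matrices of order $N$ such that*

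$$\det A=F,\qquad \operatorname{ind}A(p)=2,\qquad \operatorname{ind}A(t)\le1\ \text{ on the boundary of the cone of }F. \tag{5.1}$$

*Proof.* Pointedness implies $N\ge2$. We normalize all forms by $F(p)=1$. Let $\mathcal E(F)$ be the set of triples satisfying (5.1).

*Step 1: passage to a limit.* Suppose that $F_k\to F$, that all these forms are hyperbolic with respect to $p$, and that the cone of $F$ is pointed. Suppose also that every $\mathcal E(F_k)$ is nonempty. We show that $\mathcal E(F)$ is nonempty.

The set $\mathcal E(F_k)$ is closed and invariant under congruences of determinant one. Choose a triple $A^k$ in it that minimizes $\sum_i\operatorname{tr}\big((A_i^k)^2\big)$. Differentiation along the congruences by $\exp(\sigma X)$, with $X$ symmetric of trace zero, gives

$$\sum_i(A_i^k)^2=r_k^2I$$

for some $r_k>0$.

By Theorem 2.3 and continuity of roots, each boundary point of the cone of $F$ is a limit of boundary points of the cones of $F_k$. Each interior point is interior to those cones for large $k$. Therefore, if $r_k$ has a bounded subsequence, a limit of the triples $A^k$ belongs to $\mathcal E(F)$.

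Suppose instead that $r_k\to\infty$. A limit $A$ of $A^k/r_k$ satisfies

$$\sum_iA_i^2=I,\qquad \det A\equiv0. \tag{5.2}$$

Its index is at most two inside the cone of $F$ and at most one on the boundary. Choose an interior point $t$ at which the rank is maximal, and a unit vector $z\in\ker A(t)$. By Lemma 2.7, $\Phi(z)=0$.

Assume first that $\operatorname{ind}A(t)=2$. After a linear change of the parameters, the pointed cone of $F$ lies in $\mathbb R^3_+$. There is no common kernel, by (5.2), so Lemma 3.1 shows that the triple is exceptional. Lemma 3.2 then gives $\operatorname{ind}A(t)=1$, a contradiction.

Assume next that $\operatorname{ind}A(t)\le1$. The nonsingular form $G$ of Lemma 2.7 has index at most one and vanishes on the span of the vectors $A_iz$. This span has dimension at most one. Hence $A_iz=a_iw$ for a unit vector $w$, and $\sum a_i^2=1$ by (5.2). Since

$$z^TA_iw=a_i,\qquad \sum_i\|A_iw\|^2=1,$$

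we also have $A_iw=a_iz$. Thus $\operatorname{span}(z,w)$ and its orthogonal complement are invariant under all $A_i$. On this span, $A(u)$ is $a^Tu$ times a fixed invertible map. This block vanishes at $t$ but not identically, so the rank at a generic point exceeds the rank at $t$. This contradiction completes Step 1.

*Step 2: perturbation.* Let $F$ be strictly hyperbolic and let $A\in\mathcal E(F)$. At nonzero boundary points of the cone, $A(t)$ has corank one, and hence at most two nonpositive eigenvalues. The latter property persists under small changes of $A$ and $t$. Every nearby triple $A'$ therefore has a strictly hyperbolic determinant and belongs to $\mathcal E(\det A')$.

If $F$ is also smooth, Theorem 2.6 shows that the differential of $A\mapsto\det A$ is onto. So $\mathcal E(F')\ne\emptyset$ for all $F'$ near $F$.

*Step 3: continuation.* Let $\mathcal H$ be the set of smooth, strictly hyperbolic, normalized forms of degree $N$. A strictly hyperbolic form has no real singular point, and for $N=2$ it is smooth. For $N\ge3$, singularity at a given nonreal projective point imposes six independent real linear conditions, while the point depends on four real parameters. Thus the singular forms make up a closed semialgebraic subset of codimension at least two among the strictly hyperbolic ones. By Theorem 2.5, $\mathcal H$ is connected and dense among the normalized hyperbolic forms.

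Take coordinates in which $p=(1,0,0)$, and put

$$E_j(t)=\begin{pmatrix}jt_0+t_1&t_2\\ t_2&jt_0-t_1\end{pmatrix}.$$

Form the direct sum of $-E_1,E_2,\dots,E_{\lfloor N/2\rfloor}$, with an additional block $(t_0)$ if $N$ is odd. It satisfies (5.1) for its determinant, which is strictly hyperbolic.

A generic triple has a smooth determinant, by Bertini's theorem, since symmetric matrices of corank at least two have codimension three. A small perturbation and a scaling thus give some $F\in\mathcal H$ with $\mathcal E(F)\ne\emptyset$.

The cones of forms in $\mathcal H$ are pointed, since a line in such a cone would give a singular point. By Steps 1 and 2, the forms with $\mathcal E(F)\ne\emptyset$ are open and closed in $\mathcal H$, so they fill $\mathcal H$. Density and another use of Step 1 finish the proof. □

We can now give the main result. A problem has *multiplier set* $\Lambda\subset(0,\infty)^2$ if the multipliers of its global minimizers are exactly the points $(1,\lambda)/(1+\lambda_1+\lambda_2)$ with $\lambda\in\Lambda$.

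**THEOREM 5.2.** *Let $\Lambda$ be a nonempty subset of $(0,\infty)^2$. Consider the following conditions:*

(a) *$\Lambda$ is compact and semialgebraic, and every line meets it in a segment or in at most two points;*

(b) *$\Lambda$ lies on the boundary of $S=\{\lambda\in\mathbb R^2:D_0+\lambda_1D_1+\lambda_2D_2\succeq0\}$, where the matrices are real symmetric and the combination is positive definite for some $\lambda$.*

*Then:*

1. *$\Lambda$ is the multiplier set of a problem (1.1) that satisfies (1.2)–(1.3) and has a duality gap if and only if (a) and (b) hold and $\Lambda$ is not a simple closed curve.*
2. *$\Lambda$ is the multiplier set of a strictly feasible CDT problem with a duality gap if and only if (a) and (b) hold with $D_1,D_2\succ0$.*

*Proof.* The identification of $\operatorname{int}\Delta$ with $(0,\infty)^2$ preserves segments, and we use it freely. Polynomials in $\lambda$ are identified with their homogenizations. Let $E$ be the edge $t_0=0$ of $\Delta$.

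*Necessity in part 1.* By Theorem 4.2, $\Lambda=T$ and $K\subset\operatorname{int}\Delta$. Write $F=\det A=\det D$ as in Theorem 2.4. This gives (b). Formula (4.1) becomes

$$T=\{t\in K:\dim\ker D(t)\ge2\},$$

so $T$ is compact and semialgebraic. If a line contains three points of $T$, the kernel of $D$ at the middle point is contained in the kernel at every point of $K$ on that line. This proves (a).

We next observe that

$$\text{if }e\in\Delta\text{ and }A(e)\text{ is nonsingular of index one, no line through }e\text{ contains two points of }T. \tag{5.3}$$

Indeed, vectors from the two sets $Z_t$ would span a nonpositive plane for $A(e)$.

By (1.3), $A(e)$ is positive definite on $\{z_0=0\}$ for a nonempty open set of $e\in\Delta$. A generic such $e$ satisfies the hypothesis of (5.3). Hence $T\ne\partial K$, and $\Lambda$ is not a simple closed curve.

*Necessity in part 2.* For $e\in E$, the matrix $A(e)$ is positive definite on $\{z_0=0\}$ and negative at $(1,\hat x)$. So it is nonsingular of index one. We claim that

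$$F\text{ has no singular point on }[p,e]\qquad(p\in\operatorname{int}K,\ e\in E). \tag{5.4}$$

Use the notation of Lemma 3.3 and its proof, with $t^+\in[p,e]$. Then $A(e)[z^-]\le0$. Let $w\ne0$ be a kernel vector at a point of $[p,e]$. It is independent of $z^-$ and $A(e)$-orthogonal to it. Hence $A(e)[w]>0$, and so $A(p)[w]<0$. By Lemma 3.3, the point is $t^+$ and the kernel is $\mathbb Rw$. Since $\Phi(w)\ne0$, we have $\nabla F(t^+)\ne0$. This proves (5.4).

Let $f$ be the product of the repeated irreducible factors of $F$, with $f(p)>0$. By (5.4), $E$ lies in the interior of the cone of $f$. Theorem 2.4 gives a representation of $f$ that is positive semidefinite on $K$ and has positive definite coefficients of $\lambda_1$ and $\lambda_2$. We omit this representation if $f$ is constant.

Only finitely many points of $\Lambda$ lie outside $\{f=0\}$, and they are isolated in $\Lambda$. Let $a$ be one of them. By (5.4), $a\notin\operatorname{int}K+\mathbb R^2_+$. So there is a nonzero $\nu\ge0$ with $\nu^T(\lambda-a)\ge0$ on $\Lambda$.

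The unit vectors from $a$ to the other points of $\Lambda$ form a compact set. By (5.3), none is horizontal or vertical. If $\nu$ has a zero component, we can therefore perturb it to have $\nu>0$ and keep the inequality. Adding the block $\nu^T(\lambda-a)$ for each such $a$ gives (b) with $D_1,D_2\succ0$.

*Sufficiency: the determinant.* Assume (a) and (b). We construct a compact convex set $K\subset(0,\infty)^2$ with nonempty interior, and a hyperbolic form $F$ whose cone is generated by $K$, such that

$$\Lambda=\{\lambda\in\partial K:\nabla F(1,\lambda)=0\}. \tag{5.5}$$

Suppose first that $\Lambda$ is not contained in a line, and put $K=\operatorname{conv}\Lambda$. Since $K\subset S$, we have $\Lambda\subset\partial K$. By (a), each edge of $K$ either lies in $\Lambda$ or meets it only at its endpoints. Call edges of the second kind free. Their relative interiors are the components of the semialgebraic set $\partial K\setminus\Lambda$, so there are finitely many.

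Let $\ell_1,\dots,\ell_m$ be affine functions that vanish on the respective free edges and are positive in $\operatorname{int}K$. Remove all factors $\ell_j$ from $\det D$, call the result $f$, and put

$$F=f^2\ell_1\cdots\ell_m.$$

This form is hyperbolic with respect to any point of $\operatorname{int}K$, is positive there, and vanishes on $\partial K$. Its cone is thus generated by $K$.

A point of $\Lambda$ that lies on no free edge is a zero of $f$. An endpoint of a free edge either lies on a second free edge or is a limit of such zeros. So every point of $\Lambda$ is singular for $F$.

If $f$ vanished at a relative interior point of a free edge, convexity of the cone of $f$ would make it vanish on the whole edge. Then some $\ell_j$ would divide $f$, which is false. Thus $F$ is nonsingular on $\partial K\setminus\Lambda$, and (5.5) holds.

If $\Lambda$ is contained in a line, it is a segment, two points, or one point. In the first two cases, let $\ell=0$ be the line. Let $g\ge0$ be a thin solid ellipse in $(0,\infty)^2$ whose boundary passes through the two extreme points. Take $K=\{\ell\ge0,\ g\ge0\}$, with $F=\ell^2g$ for a segment and $F=\ell g$ for two points.

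If $\Lambda=\{a\}$, put $\delta=\lambda-a$ and

$$h=(1+\delta_1+2\delta_2)(1+2\delta_1+\delta_2)-1.$$

Let $K=\{g\ge0\}$ be a small disc in the convex region bounded by the branch of $h=0$ through $a$, touching that branch only at $a$. Take $F=hg$.

In every case, Theorem 5.1 gives a triple with determinant $F$ and core $K$. By Theorem 4.1, $T=\Lambda$.

*Sufficiency in part 1.* Since $\Lambda$ is not a simple closed curve, $\partial K$ contains a nonsingular point of $F$. A ray from $p\in\operatorname{int}K$ through this point crosses a simple zero of $F$, at which the index falls from two to one. So $A(e)$ is nonsingular of index one for some $e\in\operatorname{int}\Delta$.

Choose coordinates in $\mathbb R^N$ such that $A(e)$ is positive definite on $\{z_0=0\}$. Define $q,c_1,c_2$ by (1.4) with $\gamma=0$. Then (1.3) holds, and $Z$ misses $\{z_0=0\}$.

Since $T\subset\operatorname{int}\Delta$, we have $\Phi=0$ on $Z$. The optimal value is therefore zero, and the multiplier set is $\Lambda$. Condition (3.2) gives strict feasibility and a gap.

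*Sufficiency in part 2.* Now $\partial S$ is the graph of a strictly decreasing convex function. If $\Lambda$ is not contained in a line, the chord joining its first and last points is a free edge, and $K$ lies below it. Its function $\ell_j$ has negative coefficients of $\lambda_1$ and $\lambda_2$. The other functions $\ell_j$ have positive coefficients. If $\Lambda$ is a segment or two points, choose $\ell$ with positive coefficients.

In all cases, including that of one point, $F$ has exactly one zero on $[p,e]$ for each $p\in\operatorname{int}K$ and $e\in E$. This zero is simple and lies on $\partial K$. Hence $A(e)$ is nonsingular of index one for all $e\in E$.

It remains to find a hyperplane on which both $A_1$ and $A_2$ are positive definite. By Theorem 2.2, some $v$ satisfies $A_1[v]<0$ and $A_2[v]<0$. Consider the closed pointed convex cones

$$G_i=\{y:A_i[y]\le0,\ v^TA_iy\le0\},\qquad i=1,2.$$

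If $0\ne y\in G_1\cap(-G_2)$, then $v^TA(e)y=0$ for some $e\in E$. The vectors $v,y$ then span a nonpositive plane for $A(e)$, which is impossible. Hence some linear function $z_0$ is positive on $(G_1\cup G_2)\setminus\{0\}$.

Both $A_1$ and $A_2$ are positive definite on $\{z_0=0\}$. As in part 1, formula (1.4) with $\gamma=0$ defines the required problem, which is now a CDT problem. □

Thus the vertices of any convex polygon in $(0,\infty)^2$ form the multiplier set of a problem satisfying (1.2)–(1.3). For generic $D$ of order $d\ge2$ with $D_1,D_2\succ0$, any compact arc of $\partial S$ in $(0,\infty)^2$ is the multiplier set of a CDT problem. This arc lies on a smooth curve of genus $(d-1)(d-2)/2$.

On the other hand, an arc of $(\lambda_1-2)^4+(\lambda_2-2)^4=1$ violates (b). Otherwise this irreducible quartic would divide $\det D$ and be hyperbolic, although no line meets it in more than two real points. Nor can such an arc occur without a gap, since the multiplier set is then convex.

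Simple closed curves satisfying (a) and (b) are excluded only when the hyperplane $z_0=0$ is chosen. The proof realizes each of them as the set of multipliers of the nonzero minimizers of a homogeneous problem $\min\{A_0[z]:A_1[z]\le0,\ A_2[z]\le0\}$.

We finish by counting solutions. Bounds of the same order are known for the number of components of a regular intersection of three quadrics [11].

**COROLLARY 5.3.** *Let $n\ge3$. Among strictly feasible CDT problems in $n$ variables with a duality gap and finitely many global minimizers, the largest number of global minimizers lies between $n^2/8$ and $n^2+n+2$.*

*Proof.* For such a problem $T$ is finite, and each multiplier belongs to at most two minimizers. All but finitely many points of $\partial K$ are nonsingular for $F=\det A$. By continuity, every point of $\partial K$ lies on a nonrepeated factor of $F$. Hence a singular point of $F$ on $\partial K$ is also singular for the square-free part of $F$. A square-free form of degree at most $n+1$ has at most $n(n+1)/2$ singular projective points.

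The remaining multipliers have one-dimensional kernels and lie on the edges $t_1=0$ and $t_2=0$. By (4.1) and convexity, each of these edges meets $K$ in at most one point. This proves the upper bound.

For the lower bound, put $k=\lfloor(n+1)/2\rfloor$, and let $f$ be smooth and strictly hyperbolic of degree $k$. Choose $k(k+3)/2-1\ge n^2/8$ rays on the boundary of its cone. By a dimension count, some form $g$ of degree $k$, not proportional to $f$, vanishes on these rays.

For small $\varepsilon>0$, the form $f+\varepsilon g$ is smooth and strictly hyperbolic, and the chosen rays also lie on the boundary of its cone. Put $F=f(f+\varepsilon g)$. If $n$ is even, multiply $F$ by a linear form that is positive on the nonzero vectors of the cone of $f$.

The cone $C$ of $F$ is pointed. Its boundary contains finitely many singular rays, including the chosen ones, and each has multiplicity two. Take the triple from Theorem 5.1. Its kernels on these rays have dimension at most two.

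Choose $e\notin C\cup(-C)$ just beyond a nonsingular boundary point, so that $A(e)$ is nonsingular of index one. The image of $C$ in $\mathbb R^3/\mathbb Re$ is pointed. Choose $v_1,v_2$ whose images form a basis in which all nonzero vectors of that image have positive coordinates. For small $\delta>0$, all nonzero vectors of $C$ have positive coordinates in the basis

$$-e,\qquad e+\delta v_1,\qquad e+\delta v_2.$$

Use this basis for the parameters $t$. The triple then has a core in $\operatorname{int}\Delta$. For small $\delta$, the new matrices $A_1,A_2$ are close to $A(e)$, so they are positive definite on a common hyperplane. As in Theorem 5.2, we obtain a strictly feasible CDT problem with a gap. By Theorem 4.1, each singular boundary ray gives one or two minimizers, and there are no others. □

## 6. Discussion.

The theorem of Yuan and of Peng and Yuan restricts the Lagrangian at one global minimizer. Under (1.2)–(1.3) and a duality gap, we have shown that the multipliers of all minimizers lie on one closed convex curve, along which the homogenized Lagrangian has exactly one negative eigenvalue. The existence of this curve certifies global optimality when strictly feasible points are dense. The singular points of the determinant on the curve, together with its contacts with $\partial\Delta$, give all the solutions. Theorem 5.2 lists every restriction that this places on a set of positive multipliers.

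Three questions are not settled here. Formula (4.1) allows multipliers with a zero component, but Theorem 5.2 does not classify sets containing them. We describe the minimizers for each multiplier, but do not list the topological types of their union. Finally, Corollary 5.3 determines only the order of the largest finite number of minimizers.

## REFERENCES

[1] A. A. Agrachev, *Homology of intersections of real quadrics*, Soviet Math. Dokl., 37 (1988), pp. 493–496.

[2] A. Agrachev and A. Lerario, *Systems of quadratic inequalities*, Proc. London Math. Soc., 105 (2012), pp. 622–660.

[3] W. Ai and S. Zhang, *Strong duality for the CDT subproblem: A necessary and sufficient condition*, SIAM J. Optim., 19 (2009), pp. 1735–1756.

[4] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[5] G. Blekherman and A. Dunbar, *A topological approach to simple descriptions of convex hulls of sets defined by three quadrics*, preprint, 2024.

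[6] I. M. Bomze and M. L. Overton, *Narrowing the difficulty gap for the Celis–Dennis–Tapia problem*, Math. Program., 151 (2015), pp. 459–476.

[7] M. R. Celis, J. E. Dennis, Jr., and R. A. Tapia, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization, SIAM, Philadelphia, 1985, pp. 71–82.

[8] X. Chen and Y. Yuan, *A note on quadratic forms*, Math. Program., 86 (1999), pp. 187–197.

[9] X. Chen and Y. Yuan, *On local solutions of the Celis–Dennis–Tapia subproblem*, SIAM J. Optim., 10 (2000), pp. 359–383.

[10] S. Cheng and N. C. Martins, *An optimality gap test for a semidefinite relaxation of a quadratic program with two quadratic constraints*, arXiv:1907.02989.

[11] A. Degtyarev, I. Itenberg, and V. Kharlamov, *On the number of components of a complete intersection of real quadrics*, arXiv:0806.4077.

[12] L. L. Dines, *On the mapping of quadratic forms*, Bull. Amer. Math. Soc., 47 (1941), pp. 494–498.

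[13] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech., 8 (1959), pp. 957–965.

[14] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math., 60 (2007), pp. 654–674.

[15] M. R. Hestenes and E. J. McShane, *A theorem on quadratic forms and its application in the calculus of variations*, Trans. Amer. Math. Soc., 47 (1940), pp. 501–512.

[16] T. Józefiak, *Ideals generated by minors of a symmetric matrix*, Comment. Math. Helv., 53 (1978), pp. 595–607.

[17] G. Kempf and L. Ness, *The length of vectors in representation spaces*, in Algebraic Geometry, Lecture Notes in Math. 732, Springer, Berlin, 1979, pp. 233–243.

[18] A. S. Lewis, P. A. Parrilo, and M. V. Ramana, *The Lax conjecture is true*, Proc. Amer. Math. Soc., 133 (2005), pp. 2495–2499.

[19] A. Leykin and D. Plaumann, *Determinantal representations of hyperbolic curves via polynomial homotopy continuation*, Math. Comp., 86 (2017), pp. 2877–2888.

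[20] J. J. Moré, *Generalizations of the trust region problem*, Optim. Methods Softw., 2 (1993), pp. 189–209.

[21] W. Nuij, *A note on hyperbolic polynomials*, Math. Scand., 23 (1968), pp. 69–72.

[22] J.-M. Peng and Y. Yuan, *Optimality conditions for the minimization of a quadratic with two quadratic constraints*, SIAM J. Optim., 7 (1997), pp. 579–594.

[23] B. T. Polyak, *Convexity of quadratic transformations and its use in control and optimization*, J. Optim. Theory Appl., 99 (1998), pp. 553–583.

[24] V. Vinnikov, *Self-adjoint determinantal representations of real plane curves*, Math. Ann., 296 (1993), pp. 453–479.

[25] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Program., 47 (1990), pp. 53–63.
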